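# Common Learning with Rare Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents learn a binary parameter from private signals generated by a finite hidden Markov process. At certain dates, called resets, the hidden state is publicly announced. How often must this happen for the parameter to become approximate common knowledge? We consider all ergodic processes whose supports do not depend on the parameter and under which each agent can identify it. A calendar of resets guarantees common learning for this class if and only if, for every $\kappa>0$, the share of the first $t$ periods lying in gaps longer than $\kappa\log t$ vanishes. In particular, $O(t/\log t)$ resets by date $t$ never provide a guarantee. For a process in the class whose positive one-period probabilities are at least $\nu$, gaps of at most $c\log t/\log(1/\nu)$ suffice when $c<1/2$. No constant above $1/2$ works for all such processes.

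**Keywords:** Common learning, common belief, hidden Markov process, public announcements.

**JEL Classification Numbers:** D82, D83.

## 1 Introduction

Agents who have each learned a parameter may still be unable to coordinate on it. Each must also be confident that the other has learned it, that the other is confident of this, and so on. Cripps, Ely, Mailath, and Samuelson (2008) call this *common learning*. They prove that it follows from individual learning when signals are finite and independently and identically distributed over time.

Cripps, Ely, Mailath, and Samuelson (2013), henceforth CEMS, let a hidden Markov chain drive the signals. They give a counterexample built on a transient state. They then prove common learning for ergodic chains with *resets*, which are dates at which the hidden state becomes public. Their resets are the visits to a recurrent state, so they occur with positive frequency. This leaves open how much public information is needed. Would any infinite sequence of resets do, or must the frequency be positive?

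We answer the question by letting the state be announced on an arbitrary calendar. Section 2 states a necessary and sufficient condition for a calendar to guarantee common learning under ergodicity, common support, and identification. The frequency of resets may vanish, but the gaps must be $o(\log t)$ apart from a vanishing share of time.

Section 3 contains the main construction. For every calendar that violates the condition, we build an ergodic process in which one parameter value is not commonly learned. The failure occurs at a confidence level arbitrarily close to one half, which is the lowest possible. After a reset the process plays a version of Rubinstein's (1989) email game, with the message count written in base $b$. A gap of length $L$ then has room for about $b^L$ messages. The difficulty is to make higher-order doubt spread in many gaps at once, although the agents can apply the law of large numbers across gaps. We show that this is possible once $b^L$ is somewhat larger than $\sqrt t$.

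Section 4 proves the matching positive result. The two bounds have the same leading constant in the limit where the smallest positive probability of the process tends to zero. Section 5 combines them and treats random resets.

We take from CEMS the division of histories into blocks. Our positive argument also uses iterated conditional expectations, as do Samet (1998) and Cripps, Ely, Mailath, and Samuelson (2008). Frick, Iijima, and Ishii (2023) obtain the speed of common learning, and Cripps (2024) allows incomplete identification. These results concern a fixed distribution of independent draws, whereas our set of block signals grows like a power of $t$. Steiner and Stewart (2011) show that delayed private messages can destroy common learning. On networks, Rospuskova, Tamuz, and Zhang (2026) obtain failure when successive agents' observations differ by boundedly many signals. In our example the number of independent discrepancies between the agents can be of order $t/\log t$.

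## 2 Common Learning and Resets

### 2.1 The Model

A parameter $\theta\in\{\theta',\theta''\}$ is drawn from a full-support prior. Given $\theta$, hidden states $x_0,x_1,\ldots$ follow a Markov chain on a finite set $X$, with initial law $\iota^\theta$ and transition matrix $\pi^\theta$. In each period $s\ge1$, a pair $z_s=(z_{1s},z_{2s})$ is drawn from a distribution $\phi^{x_s\theta}$ on a finite set. These draws are independent given the parameter and the states. Agent $\ell\in\{1,2\}$ observes $z_{\ell s}$.

We call the process *regular* if it satisfies the following versions of the assumptions in Section 4 of CEMS.

**Assumption 1 (Ergodicity)** *Each $\pi^\theta$ is irreducible and aperiodic, with stationary law $\xi^\theta$.*

**Assumption 2 (Common Support)** *The zeros of $\iota^\theta$, $\pi^\theta$, and $\phi^{x\theta}$ do not depend on $\theta$.*

**Assumption 3 (Identification)** *For each agent, the stationary law of that agent's signal sequence differs between $\theta'$ and $\theta''$.*

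Let $\nu$ be the smallest positive value of $\pi^\theta_{xx'}\phi^{x'\theta}_z$. Assumptions 2 and 3 imply $\nu<1$.

A *calendar* is a commonly known set $S\subset\{0,1,\ldots\}$ containing $0$. At each $s\in S$ the state $x_s$ is announced to both agents. Resets are thus triggered by the date, whereas in CEMS they are triggered by the state. Agent $\ell$'s history $h_{\ell t}$ consists of that agent's signals and all announcements through date $t$.

The dates of $S$ cut $\{1,\ldots,t\}$ into *blocks* $(s,s+L]$, with $s\in S$. Every block ends at a reset, except possibly the last. Given $\theta$ and the announcements, the contents of different blocks are independent. Define

$$G_t(S,\kappa):=\frac1t\times\big(\text{total length of the blocks with }L>\kappa\log t\big).$$

### 2.2 Common Learning

Write $P$ for the overall probability and $P^\theta$ for its conditional given $\theta$. We discard outcomes through date $t$ that have probability zero.

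Let $B^q_t(F)$ be the event that both agents give $F$ probability at least $q$ at date $t$. Common $q$-belief in $F$ is the event $C^q_t(F):=\bigcap_{n\ge1}[B^q_t]^n(F)$. An event is *$q$-evident* if $F\subset B^q_t(F)$. Monderer and Samet (1989) prove that

$$\omega\in C^q_t(\theta)\iff \omega\in F\subset B^q_t(\theta)\text{ for some $q$-evident }F.\tag{1}$$

**Definition 1** *The value $\theta$ is* commonly learned *if $P^\theta(C^q_t(\theta))\to1$ for every $q<1$. A calendar* guarantees common learning *if, under that calendar, both values are commonly learned for every regular process.*

### 2.3 The Calendars That Guarantee Common Learning

**Proposition 1** *A calendar $S$ guarantees common learning if and only if*

$$\lim_{t\to\infty}G_t(S,\kappa)=0\qquad\text{for every }\kappa>0.\tag{2}$$

Condition (2) holds if the gap following date $s$ is $o(\log s)$. It also forces at least $(1-o(1))t/(\kappa\log t)$ blocks by date $t$, for every $\kappa$. The number of resets must therefore grow faster than $t/\log t$.

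The next two sections prove quantitative versions of the two directions.

## 3 An Example with Rare Resets and No Common Learning

**Proposition 2** *Fix $\varepsilon\in(0,\frac12)$ and $\delta\in(0,1]$. For every sufficiently small $\kappa>0$, there are a regular process with $2\kappa\log(1/\nu)<1+\varepsilon$ and a date $T$ such that*

$$P^{\theta'}\big(C_t^{1/2+\varepsilon}(\theta')\big)<\varepsilon$$

*for all $t\ge T$ and all calendars with $G_t(S,\kappa)\ge\delta$.*

### 3.1 The Process

We use integers $D,K,J\ge2$ that depend only on $\varepsilon$. Lemma 2 below determines $D$. We then choose $K$ and $J$ so that

$$(1+1/K)^{-4}\ge1-\frac\varepsilon2\qquad\text{and}\qquad\frac{1-1/J}{1+16D/J}\ge1-\frac\varepsilon2.\tag{3}$$

The base is $b:=\lfloor e^{1/(2\kappa)}\rfloor+1$, so that $\kappa\log b>\frac12$. The parameter values are

$$\theta':=1+\frac\varepsilon2,\qquad\theta'':=\theta'-\frac{\log2}{\log b}.$$

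Take $\kappa$ small enough that $b\ge D$ and $\theta''>1$.

A signal is either a *digit* $d\in\{0,\ldots,b-1\}$ or a *head* $\langle M\rangle$, where $K\le M<bK$. A *numeral* is a string $d_0\cdots d_{m-1}\langle M\rangle$ with $m\ge1$. Its value is $Mb^m+\sum_i d_ib^i$. Each integer $N\ge bK$ has exactly one numeral.

Agent 1's signals are independent draws from the law

$$p^\theta(d)=b^{-\theta},\qquad p^\theta(\langle M\rangle)=A_\theta M^{-\theta},$$

where $A_\theta$ normalizes. Digits have total probability $\rho_\theta:=b^{1-\theta}$, and $\rho_{\theta''}=2\rho_{\theta'}$. If the numeral of $N$ has $m$ digits and head $\langle M\rangle$, its probability as a string is

$$w_\theta(N)=A_\theta(Mb^m)^{-\theta}.\tag{4}$$

Agent 2's signal is produced from agent 1's by a device with five modes. Its rules do not depend on $\theta$.

| Old mode | $z_1$ | $z_2$ | New mode |
|---|---|---|---|
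| ready | head | $z_1$ | ready |
| ready | digit $d$ | $(d+e)\bmod b$ | carry if $d+e\ge b$, otherwise copy |
| copy | digit | $z_1$ | copy |
| copy | head | $z_1$ | idle |
| carry | digit $d$ | $(d+1)\bmod b$ | carry if $d=b-1$, otherwise copy |
| carry | $\langle M\rangle$, $M<bK-1$ | $\langle M+1\rangle$ | idle |
| carry | $\langle bK-1\rangle$ | $0$ | overflow |
| overflow | any | $\langle K\rangle$ | idle |
| idle | any | $z_1$ | ready with probability $1/J$, otherwise idle |

In the second row, the *offset* $e$ is a fresh uniform draw from $\{0,\ldots,D-1\}$. The hidden state is the triple (new mode, $z_1$, $z_2$), and $X$ is the set of triples that the table can produce. The signals are functions of the state. We set $\iota^\theta=\xi^\theta$.

The device performs ordinary addition with carries. After a ready state the agents receive their next digit at the same date, and the numerals beginning at that date have values satisfying

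$$N_2=N_1+e.$$

The device is idle when agent 2's numeral ends. The random idle spell keeps the next announcement from revealing much about $e$.

**Lemma 1** *For sufficiently small $\kappa$, the process is regular, and:*

1. *$2\kappa\log(1/\nu)<1+\varepsilon$;*
2. *the ready mode has $\xi^{\theta'}$-probability greater than $1-\varepsilon/4$;*
3. *$\log(p^{\theta'}(z)/p^{\theta''}(z))$ equals $-\log2$ for digits and is at most $\delta/10$ for heads.*

**Proof.** Every mode leads to idle, and idle leads to every mode. An idle state with equal signals can repeat. This gives Assumption 1, and Assumption 2 is immediate.

Now let $\kappa\to0$, so that $b\to\infty$ and $\rho_\theta\to0$. The chain leaves the ready mode with probability $\rho_\theta$. Its expected time away is at most $1/(1-\rho_\theta)+1+J$. Hence $\xi^\theta(\text{ready})\to1$, which gives part 2.

Agent 1 sees digits with frequency $\rho_\theta$. Agent 2's frequency is at least $\rho_\theta\xi^\theta(\text{ready})$. It is at most

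$$\rho_\theta+\xi^\theta(\text{carry})\,p^\theta(\langle bK-1\rangle)\le\rho_\theta+\frac{\rho_\theta}{b-1}.$$

Since $\rho_{\theta''}=2\rho_{\theta'}$, Assumption 3 holds for large $b$.

By dominated convergence, $A_{\theta'}$ and $A_{\theta''}$ both tend to $1/\sum_{M\ge K}M^{-\theta'}$. A head has log likelihood ratio at most $\log(A_{\theta'}/A_{\theta''})\to0$, which gives part 3. Finally, $\log(1/\nu)\le\theta'\log b+O(1)$ and $2\kappa\log b\to1$, which gives part 1. ∎

### 3.2 Proof of Proposition 2: Preliminary Considerations

Let $\Delta^\circ$ be uniform on $\{-\frac{D-1}2,-\frac{D-1}2+1,\ldots,\frac{D-1}2\}$. Norms of vectors are Euclidean.

**Lemma 2** *For sufficiently large $D$, independent copies $\Delta^\circ_k$ satisfy, for every $n$ and every nonzero $\alpha\in\mathbb R^n$,*

$$\Pr\Big(\sum_k\alpha_k\Delta^\circ_k<-\|\alpha\|\Big)\ge\frac12-\frac\varepsilon2.$$

**Proof.** Normalize $\|\alpha\|=1$. By symmetry, it suffices to show that the sum lies in $[-1,1]$ with probability $O(D^{-1/2})$.

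If some $|\alpha_k|\ge D^{-1/2}$, conditioning on the other variables bounds this probability by $(2\sqrt D+1)/D$. Otherwise the Berry–Esseen theorem approximates the distribution function by a normal one, with error $O(\sum_k|\alpha_k|^3)=O(D^{-1/2})$. That normal law has variance $(D^2-1)/12$, so it gives $[-1,1]$ probability $O(1/D)$. ∎

Consider a block that starts from an announced ready state, and let $e$ be its first offset. Define the block's *step* to be $\Delta=e-\frac{D-1}2$ from agent 1's viewpoint and $\Delta=\frac{D-1}2-e$ from agent 2's. The next lemma is proved in Appendix A.1.

**Lemma 3** *Let $h$ be a history of either agent whose first numeral in such a block has value $N$ and ends more than $2J+2$ periods before the block ends. For both values of $\theta$:*

1. *$P^\theta(\Delta>x\mid h)\ge(1-\varepsilon/2)\Pr(\Delta^\circ>x)$ for all real $x$;*
2. *if all integers within $D$ of $N$ have numerals with the same length and head, then given $\theta$ and $h$, the step is distributed as $\Delta^\circ$.*

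From now on $t$ is large, with thresholds that do not depend on the calendar, and $G_t(S,\kappa)\ge\delta$.

**Selecting blocks.** Split the blocks longer than $\kappa\log t$ into two families, according to whether their length exceeds $(\log t)^2$. One family, $\mathcal B$, has total length at least $\delta t/2$.

Put $W:=\lfloor\sqrt{\log t}\rfloor$. Call a block of $\mathcal B$ *usable* if it starts from a ready state and agent 1's first numeral ends within its first $W$ periods. By Lemma 1, each block is unusable with $P^{\theta'}$-probability at most $\varepsilon/4+o(1)<\varepsilon/2$. By Markov's inequality, with probability greater than $1-\varepsilon$,

$$\text{the usable blocks have total length at least }\delta t/4.\tag{5}$$

It suffices to show that (5) rules out common $q$-belief in $\theta'$, where $q:=\frac12+\varepsilon$. Suppose instead that (5) holds at some $\omega\in C^q_t(\theta')$, and take $F$ from (1). Let $\mathcal F$ be the set of histories, of either agent, that occur on $F$. Every $h\in\mathcal F$ satisfies

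$$P(\theta'\mid h)\ge q\qquad\text{and}\qquad P(\text{the other agent's history is in }\mathcal F\mid h)\ge q.\tag{6}$$

**Targets.** Number the blocks that are usable at $\omega$ by $k=1,\ldots,n$, and keep this list fixed. Let $L_k$ be their lengths and $L^*:=\max_kL_k$. Note that $n/t\le1/(\kappa\log t)$. Define

$$m_k:=L_k-2W,\qquad c_k:=(K+\tfrac12)b^{m_k},\qquad\Gamma:=(K+2)b^{L^*},\qquad R:=\sqrt t\,\log(2t\Gamma+2).$$

The target $c_k$ lies midway through the integers with $m_k$ digits and head $\langle K\rangle$. We have

$$R+2D<\tfrac12b^{m_k}\qquad\text{for all }k.\tag{7}$$

Indeed, in the family of shorter blocks $R=O(\sqrt t(\log t)^2)$, while $b^{m_k}\ge t^{\kappa\log b-o(1)}$ and $\kappa\log b>\frac12$. In the other family $R=O(t^{3/2})$, while $b^{m_k}$ eventually exceeds every power of $t$.

Call a history of either agent *admissible* if it has the same announcements as $\omega$ and, in each block $k$, its first numeral starts at the same date as at $\omega$ and has at most $m_k$ digits. Let $N_k$ be the value of that numeral. The history's *position* in block $k$ is

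$$y_k:=N_k-c_k\ \text{ for agent 1},\qquad y_k:=N_k-\tfrac{D-1}2-c_k\ \text{ for agent 2}.$$

From either agent's viewpoint, the other's position is $y_k+\Delta_k$, where $\Delta_k$ is the step in block $k$. Given $\theta$ and the agent's history, these steps are independent.

### 3.3 Proof of Proposition 2: Infection

We bring the positions to their targets one at a time. A convex penalty keeps the earlier positions near their targets and stops the later ones from overshooting. Write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$, and set

$$f(y):=\cosh(y/\sqrt t)-1,\qquad V_j:=\sum_{k\le j}f(y_k)+\sum_{k>j}f(y_k^+).$$

Observe that $f(y)\le t\Gamma$ implies $|y|\le R$.

**Lemma 4** *For each $j=0,\ldots,n$, some admissible history in $\mathcal F$ has $V_j\le j\Gamma$.*

**Proof.** At $\omega$, agent 1's selected numerals have fewer than $W\le m_k$ digits. His positions are negative, so $V_0=0$.

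Assume the claim for $j-1$. Let $h$ minimize

$$U:=V_{j-1}+y_j^-$$

over the admissible histories in $\mathcal F$. Since $y_j\ge-c_j$ at every admissible history, $U(h)\le(j-1)\Gamma+c_j\le j\Gamma-1$. If $y_j\ge-D$ at $h$, then $V_j(h)\le U(h)+f(D)\le j\Gamma$, as required.

Suppose instead that $y_j<-D$. Because $U(h)\le t\Gamma$, we have $|y_k|\le R$ for $k<j$ and $y_k\le R$ for all $k$. By (7), every history $h'$ of the other agent that is possible given $h$ is admissible.

Let $\alpha$ be the gradient of $U$ with respect to the positions at $h$. Then $\alpha_j=-1$, so $\|\alpha\|\ge1$. The $j$th term of $U$ is linear within distance $D$ of $y_j$. For $k\ne j$, the $k$th term is continuously differentiable and piecewise smooth. Since $\cosh u\le1+|\sinh u|$ and $e^{D/\sqrt t}\le2$, its second derivative within distance $D$ of $y_k$ is at most $2(1+\sqrt t\,|\alpha_k|)/t$. Taylor's theorem and the Cauchy–Schwarz inequality give

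$$U(h')-U(h)\le\sum_k\alpha_k\Delta_k+D^2\Big(\frac nt+\sqrt{\frac nt}\,\|\alpha\|\Big)\le\sum_k\alpha_k\Delta_k+\|\alpha\|.\tag{8}$$

The last inequality uses $n/t\to0$.

If $k\ne j$ and $\alpha_k\ne0$, then $|y_k|\le R$. By (7) and part 2 of Lemma 3, such a step $\Delta_k$ is uniform. Given the other steps, the right side of (8) is negative exactly when $\Delta_j$ exceeds a threshold. Part 1 of Lemma 3 and Lemma 2 therefore yield

$$P^\theta\big(U(h')<U(h)\mid h\big)\ge\Big(1-\frac\varepsilon2\Big)\Big(\frac12-\frac\varepsilon2\Big)>1-q.$$

This holds for both values of $\theta$, and so it holds under $P$. By (6), some admissible $h'\in\mathcal F$ has $U(h')<U(h)$, contradicting the choice of $h$. ∎

Taking $j=n$ gives a history in $\mathcal F$ with $|y_k|\le R$ for every $k$. If it belongs to agent 2, use (6) to pass to a compatible history of agent 1 in $\mathcal F$. In either case, (7) gives a history $h_1\in\mathcal F$ whose $k$th selected numeral has exactly $m_k$ digits. By (5), $h_1$ contains at least $\sum_km_k\ge\delta t/5$ digits.

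Given $x_0$ and agent 1's signals, the law of the later announcements does not depend on $\theta$. Part 3 of Lemma 1 thus implies

$$\log\frac{P^{\theta'}(h_1)}{P^{\theta''}(h_1)}\le O(1)+\frac{\delta t}{10}-\frac{\delta t\log2}{5}\longrightarrow-\infty.$$

This contradicts the first inequality in (6) and proves Proposition 2. ∎

## 4 Frequent Resets: A Matching Condition for Common Learning

**Proposition 3** *Fix a regular process and $\kappa>0$ with $2\kappa\log(1/\nu)<1$. There is $\delta>0$ with the following property. For every $q<1$ there is $T$ such that $P^\theta(C^q_t(\theta))>q$ for both values of $\theta$, all $t\ge T$, and all calendars with $G_t(S,\kappa)\le\delta$.*

### 4.1 Proof of Proposition 3: Preliminary Considerations

We first state a finite-sample result for independent draws, proved in Appendix A.2. The square in its hypothesis produces the factor 2 in Proposition 3.

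**Lemma 5** *The following holds for all sufficiently large $t$. Let $\mu$ be a distribution on a finite set $Y_1\times Y_2$ whose support forms a connected bipartite graph on $Y_1\sqcup Y_2$. Suppose that every positive mass is at least $w>0$. Draw $n\le t$ independent pairs, where $nw^2\ge(\log t)^6$. Then there are events $E_1,E_2$, with $E_\ell$ determined by the $\ell$th coordinates, such that:*

1. *on $E_\ell$, the ratio of the empirical frequency of each $v\in Y_\ell$ to its probability is within $2/\log t$ of one;*
2. *each $E_\ell$ has probability at least $1-t^{-2}$;*
3. *given any sample of $\ell$th coordinates in $E_\ell$, the other event has probability at least $1-t^{-2}$.*

Fix $\theta$, let $\tilde\theta$ be the other value, and put $\mathcal L_\ell:=\log\big(P^\theta(h_{\ell t})/P^{\tilde\theta}(h_{\ell t})\big)$.

**Lemma 6** *There is $\beta>0$ such that $P^\theta(\mathcal L_\ell\ge3\beta t)\to1$ for both agents and both values of $\theta$, uniformly over calendars.*

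**Proof.** Some finite word of agent $\ell$'s signals has different stationary frequencies under $\theta$ and $\tilde\theta$. Let $I_t$ be the event that its empirical frequency is closer to the former. The ergodic theorem gives $P^\theta(I_t)\to1$.

Empirical frequencies of a finite irreducible chain concentrate exponentially around their stationary values (Dembo and Zeitouni, 1998, Section 3.1). Apply this to the chain of successive windows of states and signals. For some $\beta>0$ and all large $t$, we obtain $P^{\tilde\theta}(I_t)\le e^{-4\beta t}$. Neither probability depends on the calendar. Finally,

$$P^\theta\big(I_t\cap\{\mathcal L_\ell<3\beta t\}\big)\le e^{3\beta t}P^{\tilde\theta}(I_t)\le e^{-\beta t}.\qquad∎$$

We set $\delta:=\beta/(2\log(1/\nu))$.

**Classes of blocks.** Let $Q^\theta(a_1,a_2,x'\mid x)$ be the probability that, from state $x$, the next $L$ periods produce the signal strings $a_1,a_2$ and end in state $x'$. Its positive values are at least $\nu^L$. For fixed $(L,x,x')$, they define a bipartite graph on strings, which does not depend on $\theta$.

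The *class* $c$ of a block that ends at a reset consists of $(L,x,x')$ and the connected component containing its strings. Both agents know the class. Let $Q_c$ be the total $Q^\theta$-mass of the component, and let $\mu_c$ be the restriction of $Q^\theta/Q_c$ to it. The positive masses of $\mu_c$ are at least $w_c:=\nu^L/Q_c$. Given $\theta$, the announcements, and all the classes, these blocks are independent with laws $\mu_c$.

Let $n_c$ be the number of blocks of class $c$. Call the class *abundant* if $L\le\kappa\log t$ and $n_cw_c^2\ge(\log t)^6$. If $L\le\kappa\log t$ and the class is not abundant, then

$$n_c<(\log t)^6\,Q_c\,t^{2\kappa\log(1/\nu)}.$$

For each $(L,x)$ the numbers $Q_c$ sum to one. The blocks in these scarce classes therefore have total length at most

$$|X|\,\kappa^2(\log t)^8\,t^{2\kappa\log(1/\nu)}=o(t).$$

A final unfinished block is either counted in $G_t$ or has length at most $\kappa\log t$. Hence all but $(\delta+o(1))t$ periods lie in blocks of abundant classes, at every history.

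**The event.** Apply Lemma 5 to the blocks of each abundant class. Let $\widehat E_\ell$ be the intersection of agent $\ell$'s events across these classes, of which there are at most $t$.

By the Markov property, $\mathcal L_\ell$ is a bounded term for $x_0$ plus one term for each block. By Assumption 2, the term for a block of length $L$ has absolute value at most $L\log(1/\nu)$. For a block of an abundant class, the term depends only on the class and agent $\ell$'s string.

Let $\bar{\mathcal L}_\ell$ be the sum of the $\mu_c$-expectations of these terms over the blocks of abundant classes. Both agents know both $\bar{\mathcal L}_1$ and $\bar{\mathcal L}_2$. Part 1 of Lemma 5 shows that on $\widehat E_\ell$, for large $t$,

$$|\mathcal L_\ell-\bar{\mathcal L}_\ell|\le O(1)+\Big(\frac2{\log t}+\delta+o(1)\Big)t\log\frac1\nu\le\beta t.\tag{9}$$

Define

$$F_t:=\{\theta\}\cap\widehat E_1\cap\widehat E_2\cap\{\bar{\mathcal L}_1\ge2\beta t\}\cap\{\bar{\mathcal L}_2\ge2\beta t\}.$$

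### 4.2 Proof of Proposition 3: Common Learning

**The event is likely.** Part 2 of Lemma 5 gives $P^\theta(\widehat E_\ell)\ge1-1/t$. By (9), $\widehat E_\ell$ and $\mathcal L_\ell\ge3\beta t$ together imply $\bar{\mathcal L}_\ell\ge2\beta t$. Lemma 6 then gives $P^\theta(F_t)\to1$.

**The parameter is learned.** On $F_t$, inequality (9) gives $\mathcal L_\ell\ge\beta t$. Each agent's posterior on $\theta$ is therefore $1-O(e^{-\beta t})$.

**The event is $q$-evident.** On $F_t$, agent $\ell$ knows that $\widehat E_\ell$ and the two public inequalities hold. Conditional on $\theta$, part 3 of Lemma 5 gives the other agent's event probability at least $1-1/t$. Thus

$$P(F_t\mid h_{\ell t})\ge\big(1-O(e^{-\beta t})\big)(1-1/t).$$

All these bounds are uniform over the calendars considered. Proposition 3 follows from (1). ∎

## 5 The Logarithmic Threshold

### 5.1 Proof of Proposition 1

Suppose (2) holds. Given a regular process, choose $\kappa$ with $2\kappa\log(1/\nu)<1$ and apply Proposition 3.

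Suppose (2) fails. Then there are $\kappa_1,\delta>0$ with $G_t(S,\kappa_1)\ge\delta$ for infinitely many $t$. The same inequality holds for every smaller $\kappa$. Proposition 2 supplies a regular process for which $P^{\theta'}(C_t^{1/2+\varepsilon}(\theta'))<\varepsilon$ at infinitely many dates. ∎

### 5.2 Random Resets

**Corollary 1** *Let each date $s\ge1$ be a reset with probability $r_s$, independently of everything else, where $r_s$ is nonincreasing and the realized calendar is public. Both parameter values are commonly learned for every regular process if and only if $r_t\log t\to\infty$.*

**Proof.** The calendar is public and independent of the process, so common belief can be evaluated one calendar at a time.

Suppose $r_t\log t\to\infty$. Fix $\kappa$ and put $k=\lfloor\frac12\kappa\log t\rfloor-1$. A period in a block longer than $\kappa\log t$ is immediately preceded or followed by $k$ dates in $[1,t]$ without a reset. Hence $E[G_t(S,\kappa)]\le2(1-r_t)^k\to0$. Apply Markov's inequality and Proposition 3.

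Otherwise $r_u\log u\le C$ for some $C$ and infinitely many $u$. For these $u$, put $t=2u$ and divide $(u,2u]$ into intervals of $\lfloor\log t\rfloor+1$ dates, discarding any remainder. The intervals are independently free of resets, each with probability at least $e^{-C}-o(1)$. By the law of large numbers, $G_t(S,1)\ge e^{-C}/4$ with probability tending to one along these dates. Apply Proposition 2 with $\delta=e^{-C}/4$ and a small $\kappa<1$. ∎

### 5.3 Sharpness and Scope

**The constant.** Suppose the gap after each large reset date $s$ is $\lfloor c\log s/\log(1/\nu)\rfloor$. Proposition 3 gives common learning for every regular process when $c<\frac12$. When $c>\frac12$, take the process of Proposition 2 with $1+\varepsilon<2c$ and $\delta=\frac12$. Its $\kappa$ is below $c/\log(1/\nu)$, so $G_t(S,\kappa)\to1$ and common learning fails. Thus $\frac12$ is the threshold for a constant valid across all regular processes. We have not determined the threshold for each fixed $\nu$.

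**The confidence level.** For two agents and $q<\frac12$, Kajii and Morris (1997) prove that every event $E$ satisfies

$$P(C^q(E))\ge1-(1-P(E))\frac{1-q}{1-2q}.$$

Apply this under $P^\theta$, at a level $q_1\in(q,\frac12)$, to the event that both posteriors on $\theta$ are at least $q/q_1$. Intersecting the resulting common-belief event with $\{\theta\}$ gives a $q$-evident event under $P$. By Lemma 6, its $P^\theta$-probability tends to one for every calendar. So the confidence level in Proposition 2 cannot be taken below one half.

**Public information.** In the example, every announcement contains an independent draw from $p^\theta$. If $S$ is infinite, agents who saw only the announcements would commonly learn the parameter. Their private signals cause the failure. At the other extreme, $S=\{0\}$ gives a failure of common learning for an ergodic chain with a known initial state.

**Scope.** The example establishes failure for one of the two parameter values. Its joint signal distributions have zeros, as the reset model of CEMS permits. We make no claim that (2) remains necessary when every signal pair is possible in every state.

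## A Appendix: Proofs

### A.1 Beliefs about the Offset: Proof of Lemma 3

Let $\tau$ be the date at which the agent's first numeral ends. By independence across blocks, only the current block matters.

**Agent 2.** Whatever the offset, the mode at $\tau$ is idle. Her later signals and any final announcement therefore carry no further information about $e$. Her posterior is proportional to $w_\theta(N-e)$ on the offsets with $N-e\ge bK$. This includes the case of an overflow, in which agent 1's signal at $\tau$ is unrestricted and sums out.

A numeral of value $N'$ with $m$ digits and head $\langle M\rangle$ satisfies $Mb^m\le N'<(1+1/K)Mb^m$. Any two feasible values of $N-e$ have ratio at most $1+1/K$, because $D\le b$. Since $\theta\le2$, equation (4) shows that their weights have ratio at most $(1+1/K)^4$.

By (3), each feasible offset has posterior probability at least $(1-\varepsilon/2)/D$. The feasible offsets are the smallest ones, and they give the largest steps. This proves part 1. Under the hypothesis of part 2, all offsets are feasible and have equal weight.

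**Agent 1.** Given his signals and the block's initial state, the offset is uniform. This settles the case of a block that does not end at a reset.

Otherwise, fix his signals throughout the block. The modes then form a time-inhomogeneous Markov chain. Let $g_i$ and $r_i$ be the probabilities of the announced final state when the mode at date $i$ is idle and ready, respectively.

An offset causing no overflow has posterior weight $g_\tau$. One causing an overflow has weight $g_{\tau+1}$. Under the hypothesis of part 2 no offset causes an overflow, which proves that part. For part 1, note that

$$g_\tau=(1-1/J)\,g_{\tau+1}+r_{\tau+1}/J.$$

We claim that $r_i\le16Dg_i$ for $i=\tau+1$. The claim puts $g_\tau/g_{\tau+1}$ between $1-1/J$ and $1+16D/J$. By (3), every offset then has probability at least $(1-\varepsilon/2)/D$, as required.

To prove the claim, let $a$ be the first date after $i$ at which agent 1 receives a digit, with $a=\infty$ if there is none in the block. We use $\frac14\le(1-1/J)^J\le\frac12$. The argument involves only dates up to $i+2J+1$, all of which precede the end of the block.

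*Case 1: $a>i+J$.* The chain started ready at $i$ is ready at $i+J$. The chain started idle is ready at $i+J$ with probability at least $\frac12$. Hence $r_i\le2g_i$.

*Case 2: $a\le i+J$, and the signals at $a,\ldots,a+J$ are all digits.* The chain started ready is in copy or carry at $a+J$. Carry is possible only if the digits at $a+1,\ldots,a+J$ all equal $b-1$.

With probability at least $\frac14\cdot\frac12$, the chain started idle first becomes ready at one of the dates $a,\ldots,a+J-1$. Offset $0$ then puts it in copy at $a+J$. Offset $1$ puts it in carry whenever carry is possible for the first chain. Each mode possible for the first chain thus has probability at least $1/(8D)$ for the second. Hence $r_i\le8Dg_i$.

*Case 3: $a\le i+J$, and the first head after $a$ arrives at a date $a'\le a+J$.* The chain started ready first becomes idle at $a'$ or $a'+1$, so $r_i\le\max(g_{a'},g_{a'+1})$. The chain started idle remains idle through either date with probability at least $(1-1/J)^{2J+1}\ge\frac1{32}$. Hence $r_i\le32g_i\le16Dg_i$. ∎

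### A.2 Independent Draws: Proof of Lemma 5

Put $\Lambda:=\log t$. For $v\in Y_1\sqcup Y_2$, write $\mu(v)$ for its marginal probability, and use the inner product $\langle f,g\rangle=\sum_v\mu(v)f(v)g(v)$. Writing $\mu(v,v')$ for the mass of an edge, define

$$(\mathsf Mf)(v):=\sum_{v'}\frac{\mu(v,v')}{\mu(v)}f(v').$$

This operator is self-adjoint and does not increase the supremum norm. Call $f$ *centered* if it is supported on one side of the graph and has mean zero. Then $\mathsf Mf$ is centered on the other side, and

$$\mathcal E(f):=\|f\|^2-\|\mathsf Mf\|^2=\sum_{(v,v')}\mu(v,v')\big(f(v)-\mathsf Mf(v')\big)^2,\tag{A.1}$$

where the sum is over edges, with $v$ on the side of $f$.

The graph has at most $1/w$ edges, each of mass at least $w$. Join a maximizer and a minimizer of $f$ on its side by a simple path, and sum the increments of $f+\mathsf Mf$ along it. The Cauchy–Schwarz inequality gives the standard path bound (compare Diaconis and Stroock, 1991)

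$$\|f\|^2\le\|f\|_\infty^2\le w^{-2}\mathcal E(f).\tag{A.2}$$

**Iterated expectations.** Fix $v\in Y_\ell$. Set

$$f_0:=\frac{\mathbf 1_v}{\mu(v)}-\mathbf 1_{Y_\ell},\qquad f_j:=\mathsf M^jf_0,\qquad\sigma_j:=\sqrt{\mathcal E(f_j)}.$$

Then $\|f_j\|_\infty\le1/w$. By (A.2), $\|f_{j+1}\|^2\le(1-w^2)\|f_j\|^2$, and so

$$\|f_n\|_\infty^2\le w^{-4}e^{-nw^2}\le t^2e^{-\Lambda^6}\le\Lambda^{-2}.\tag{A.3}$$

Let $g:=\sum_{j<n}f_{2j}$. Self-adjointness gives $g(v)=\langle g,f_0\rangle=\sum_{j<n}\|f_j\|^2$. Since $\langle f_{2j},f_{2n}\rangle=\|f_{j+n}\|^2\ge0$, we also have

$$\mathcal E(g)=\langle g,f_0-f_{2n}\rangle\le g(v).$$

Applying (A.2) to $g$ yields $g(v)\le w^{-2}$. Summation by parts then gives $\sum_{j<n}(j+1)\sigma_j^2\le w^{-2}$. By the Cauchy–Schwarz inequality,

$$\sum_{j<n}\sigma_j\le\frac{\sqrt{1+\log n}}{w}.\tag{A.4}$$

**The events.** Let $\hat f_j$ be the sample average of $f_j$, computed from the coordinates on its side. Define the tolerances

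$$u_j:=\frac1\Lambda+\frac\Lambda{\sqrt n}\sum_{i=j}^{n-1}\sigma_i,\qquad 0\le j\le n.$$

By (A.4) and $nw^2\ge\Lambda^6$, we have $u_0\le2/\Lambda$. Consider the tests $|\hat f_j|\le u_j$, for all $v\in Y_1\sqcup Y_2$ and all $j\le n$. There are at most $2(n+1)/w\le t^2$ of them. Let $E_\ell$ be the event that all tests computed from the $\ell$th coordinates are passed.

The tests with $j=0$ give part 1. By Hoeffding's inequality, each test fails with probability at most $2\exp(-nw^2/(2\Lambda^2))\le2e^{-\Lambda^4/2}$. A union bound gives part 2.

For part 3, fix a sample in $E_\ell$ and a test on the other side. If $j=n$, the test is passed by (A.3). If $j<n$, the conditional mean of $\hat f_j$ is $\hat f_{j+1}$, and $|\hat f_{j+1}|\le u_{j+1}$. It therefore suffices that $\hat f_j$ be within $\Lambda\sigma_j/\sqrt n$ of its conditional mean. This is automatic if $\sigma_j=0$.

Otherwise, $n\hat f_j$ is a sum of conditionally independent terms. By (A.1), each differs from its mean by at most $\sigma_j/\sqrt w$. By part 1, their variances sum to at most $2n\sigma_j^2$. Bernstein's inequality bounds the probability of failure by

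$$2\exp\Big(-\frac{\Lambda^2}{4+\frac23\Lambda/\sqrt{nw}}\Big)\le2e^{-\Lambda^2/5}.$$

Since $2t^2e^{-\Lambda^2/5}\le t^{-2}$ for large $t$, a union bound completes the proof. ∎
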